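# ON AN ERROR BOUND AND THE STRONG CONVERGENCE OF ITERATIVE REGULARIZATION FOR SEEPAGE PROBLEMS WITH A LIMITING GRADIENT AND A TAME SOURCE

Claude

*Autonomous unpublished manuscript*

**Abstract** — The variational inequality of seepage with a limiting gradient is studied in $W^1_p$, $1<p<\infty$. The law is of power type and may be discontinuous. The domain is Lipschitz, with a regular partition of its boundary into Dirichlet and semipermeable parts. The source is assumed to be tame: it is bounded and consists of finitely many regular wells, in each of which it has one sign and obeys a power lower bound. Bounded subanalytic sources are tame. The energy $F$ and the solution set $S$ are shown to satisfy
$$\operatorname{dist}_{W^1_p}(u,S)\le C\,(F(u)-\min F)^\alpha,\qquad \alpha>0,$$
for admissible $u$ of bounded energy. Consequently, for a small iterative parameter and regularization errors $O(n^{-\rho})$, $\rho>\min\{p,2\}$, the whole sequence of the iterative regularization method has finite length and converges in norm at a power rate, stagnation zones included. For $p>2$, errors $O(n^{-2})$ can destroy even weak convergence. For $C^\infty$ sources the error bound, the finite length and the rate can all fail.

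**2020 Mathematics Subject Classification:** 65K15; 49J40; 35J70; 76S05.

**Keywords:** iterative regularization, variational inequality of the second kind, limiting gradient, error bound, Łojasiewicz inequality, strong convergence.

## 1. Introduction

A liquid that obeys a seepage law with a limiting gradient is at rest wherever the pressure gradient is below a threshold. In these stagnation zones the pressure is not determined, so the solutions of the corresponding variational inequality may form an infinite-dimensional set. This paper asks whether a function of almost minimal energy is close to that set in the Sobolev norm, and whether an iterative method selects one of its points.

Badriev, Zadvornov, and Ismagilov [5] proposed an iterative regularization method with a duality operator for this problem. They showed that the weak limit points of the iterates in $W^1_p$ are solutions. Weak convergence of the whole sequence was obtained only for $p=2$, and strong convergence of the gradients only in the flow zone (see also [3, 4]). Both restrictions have a reason. For $p\ne2$ the Hilbert space argument, which controls the distance to every solution, is unavailable. Even in a Hilbert space, proximal iterations need not converge in norm [15].

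The later published results known to us do not remove these restrictions. Bredies [8] obtained a rate for the energy in a closely related Banach space method. The regularity theory of such equations concerns the gradient outside the set of degeneracy (see, e.g., [11, 19]). Numerical analysis of degenerate convex problems controls the flux, or recovers the gradient by adding a stabilizing term (see, e.g., [6, 9]).

Our main result, Theorem 3.1, bounds the $W^1_p$ distance to the solution set by a power of the excess energy. It holds for every $p>1$ and every dimension $m\ge2$, for laws of power type, regular mixed boundary conditions and the tame sources defined in Section 3. Nothing is assumed about the solutions or the free boundary. This is an inequality of Łojasiewicz type. Simon's method [21] does not apply to it, since the functional is not analytic and may be flat in infinitely many directions.

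The proof uses comparison with cones for two purposes. It shows that an almost minimizer is determined on each well up to a constant, and it upgrades closeness to the solution set from $L_1$ to $W^1_p$. Between these two steps, an exact solution is assembled from the almost minimizer by removing short intervals of levels.

For these data, Theorem 4.1 then gives norm convergence of the unmodified method of [5] at a power rate, provided that the iterative parameter is restricted as in [5] and the regularization errors are $O(n^{-\rho})$ with $\rho>\min\{p,2\}$. Theorem 4.2 shows that for $p>2$ this threshold is exact within the class of regularizations allowed in [5]. Theorem 4.3 shows that smoothness of the source cannot replace tameness. We do not determine the best exponents in the error bound or in the rate.

## 2. The case of a Banach space with an error bound

Let $V$ and $V^*$ be uniformly convex Banach spaces and $M\subset V$ a nonempty closed convex set. Let $F_0$ be a convex functional whose derivative $A_0$ satisfies
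$$\|A_0u-A_0v\|_{V^*}\le\mu(\max\{\|u\|_V,\|v\|_V\})\,\|u-v\|_V^{s-1},\tag{1}$$
where $1<s\le2$ and $\mu$ is nondecreasing. Let $F_1$ be convex and Lipschitz, let $f\in V^*$, and suppose that $F=F_0+F_1-\langle f,\cdot\rangle$ is coercive. The solutions $u\in M$ of
$$\langle A_0u,v-u\rangle+F_1(v)-F_1(u)\ge\langle f,v-u\rangle\quad\forall v\in M\tag{2}$$
form the set $S$ of minimizers of $F$ on $M$. We write $E(u)=F(u)-\min_MF$.

The regularized functionals $F_{\varepsilon_n}$ are convex, have a common Lipschitz constant $\gamma^*$, and satisfy
$$|F_{\varepsilon_n}(v)-F_1(v)|\le c_n\quad\forall v\in V,\qquad\sum_{n\ge0}c_n<\infty.\tag{3}$$
Let $J$ be the duality operator, that is, the derivative of $\|\cdot\|_V^s/s$. Starting from $u_0\in M$, the method of [5] determines $u_{n+1}\in M$ uniquely from
$$\langle J(u_{n+1}-u_n),v-u_{n+1}\rangle+\tau(F_{\varepsilon_n}(v)-F_{\varepsilon_n}(u_{n+1}))\ge\tau\langle f-A_0u_n,v-u_{n+1}\rangle\quad\forall v\in M.\tag{4}$$
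The iterative parameter is subject to
$$0<\tau<\min\{1,1/\mu_0\},\qquad\mu_0=\mu\big(R_0+(R_1+\gamma^*)^{1/(s-1)}\big),\tag{5}$$
where $R_0$ and $R_1$ are the suprema of $\|u\|_V$ and $\|A_0u-f\|_{V^*}$ over $S_0=\{u\in M:F(u)\le F(u_0)+2\sum c_n\}$.

Put $d_n=\|u_{n+1}-u_n\|_V$ and $E_n=E(u_n)$. We recall the descent estimate of [5]. If $u_n\in S_0$, then (4) with $v=u_n$ gives $d_n^{s-1}\le R_1+\gamma^*$. Hence (1) holds with the constant $\mu_0$ on the segment $[u_n,u_{n+1}]$, and the same instance of (4) yields
$$E_{n+1}+(\tau^{-1}-\mu_0)d_n^s\le E_n+2c_n.\tag{6}$$
By induction, all iterates lie in the bounded set $S_0$.

Next take $v\in S$ in (4) and use $F_0(u_{n+1})-F_0(v)\le\langle A_0u_{n+1},u_{n+1}-v\rangle$. This gives
$$E_{n+1}\le2c_n+(\tau^{-1}+\mu_0)\,d_n^{s-1}\operatorname{dist}_V(u_{n+1},S).\tag{7}$$
By (6) and (7), $E_n\to0$, so every weak limit point belongs to $S$.

The next theorem adapts a standard argument (see, e.g., [2, 7]) to the presence of regularization.

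**Theorem 2.1.** *Assume (1), (3), (5), and suppose that for some $C,\alpha>0$*
$$\operatorname{dist}_V(u,S)\le CE(u)^\alpha\quad\text{for all }u\in M\text{ with }E(u)\le1.\tag{8}$$
*If $c_n=O(n^{-\rho})$ with $\rho>s$, then there are $u_\infty\in S$ and $\alpha_1>0$ such that*
$$\|u_n-u_\infty\|_V\le\sum_{j\ge n}d_j=O(n^{-\alpha_1}).$$

*Proof.* We may assume that $\alpha<1$ and, after enlarging $C$, that (8) holds on $S_0$. By (7), either $E_{n+1}\le4c_n$ or $E_{n+1}^{1-\alpha}\le Cd_n^{s-1}$. Choose $k\in(s-1,\rho-1]$ so close to $s-1$ that $1+1/k\ge(1-\alpha)s/(s-1)$. Since $E_n$ is bounded, both alternatives give $E_{n+1}^{1+1/k}\le C(d_n^s+c_n)$. By (6),
$$E_{n+1}+cE_{n+1}^{1+1/k}\le E_n+Cn^{-k-1},\qquad n\ge1.$$
If $E_n\le Kn^{-k}$ and $E_{n+1}>K(n+1)^{-k}$, this inequality implies $cK^{1+1/k}\le2^{k+1}(kK+C)$, which is false for large $K$. Thus $E_n=O(n^{-k})$ by induction.

Now (6) gives $\sum_{j\ge n}d_j^s=O(n^{-k})$, and Hölder's inequality gives
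$$\sum_{n\le j<2n}d_j=O(n^{-\alpha_1}),\qquad\alpha_1=(k-s+1)/s>0.$$
Summation over dyadic blocks completes the proof. □

## 3. The error bound for seepage problems with a limiting gradient

Let $\Omega\subset R^m$, $m\ge2$, be a bounded Lipschitz domain. Its boundary $\Gamma$ consists of a nonempty closed set $\Gamma_0$ and a possibly empty semipermeable part $\Gamma_1=\Gamma\setminus\Gamma_0$. We assume that this partition is *regular*: for some $c>0$, every ball $B_r(x)$ with $x\in\Gamma_0$ and $r\le1$ contains a ball $B_{cr}(y)$, $y\in\Gamma_0$, disjoint from $\Gamma_1$. For $1<p<\infty$ put
$$V=\{v\in W^1_p(\Omega):v=0\text{ on }\Gamma_0\},\quad\|v\|_V=\|\nabla v\|_p,\quad M=\{v\in V:v\ge0\text{ on }\Gamma_1\}.$$

We choose the unit of pressure so that the limiting gradient equals 1. At a gradient of modulus $t>1$ the speed of the liquid is $h(t)+\vartheta$, where $\vartheta\ge0$. The function $h\in C[0,\infty)\cap C^1(1,\infty)$ vanishes on $[0,1]$, and for some $a_1,a_2>0$
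$$a_1(t-1)^{p-2}\le h'(t)\le a_2(t-1)^{p-2},\qquad t>1.\tag{9}$$
This is a differentiated form of the growth condition in [5]. The seepage problem is (2) with
$$F_0(v)=\int_\Omega\int_0^{|\nabla v|}h(t)\,dt\,dx,\qquad F_1(v)=\vartheta\int_\Omega e(v)\,dx,\qquad e(v)=(|\nabla v|-1)^+.\tag{10}$$
We write $F_0(v)+F_1(v)=\int_\Omega\Psi(\nabla v)\,dx$, where $\Psi(\eta)=\phi(|\eta|)$. The function $\Psi$ is nonnegative and vanishes exactly on the closed unit ball.

For an open set $W$ let $W^t=\{x\in W:\operatorname{dist}(x,\partial W)>t\}$. We call $f\in L_\infty(\Omega)$ *tame* if it vanishes almost everywhere outside finitely many disjoint connected open sets $W_1,\dots,W_N\subset\Omega$ (the wells), has one sign in each of them, and the following conditions hold for some $\kappa\in(0,1]$ and all small $t>0$:

- **(T1)** $|f|\ge t^{1/\kappa}$ almost everywhere in $W_i^t$;
- **(T2)** the $t$-neighborhood of $\partial W_i$ has measure at most $t^\kappa$;
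- **(T3)** $W_i$ lies in the $t^\kappa$-neighborhood of one connected component of $W_i^t$.

**Remark 3.1.** A finite linear combination of indicators of disjoint Lipschitz domains is tame. So is a bounded function whose extension by zero is subanalytic, for instance a function analytic near the closure of a polyhedron $\Omega$. This follows from the standard properties of subanalytic sets [12]. Take as wells the open cells of a decomposition on which $f$ is continuous and nonzero. Their boundaries have $t$-neighborhoods of measure $O(t)$. The function $t\mapsto\inf_{W_i^t}|f|$ is positive. The Hausdorff distance between $W_i$ and the component of $W_i^t$ containing a fixed point tends to zero with $t$. Both functions are subanalytic, so they behave like powers of $t$.

In the rest of this section $f$ is tame. The letters $C,c,\alpha$ denote positive constants that depend only on the data and may change from line to line. We write $(v)_A$ for the mean of $v$ over $A$, and $3Q$ for the cube concentric with a closed cube $Q$ and three times as large.

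Fix a solution $u^*$. The subdifferential calculus [13] and the fact that $M$ is a cone provide a field $\sigma\in L_{p/(p-1)}$ such that $\sigma\in\partial\Psi(\nabla u^*)$ almost everywhere and
$$\Lambda(v):=\int_\Omega(\sigma\cdot\nabla v-fv)\,dx\ge0\quad\forall v\in M,\qquad\Lambda(u^*)=0.\tag{11}$$
For $u\in M$ we have
$$E(u)=\Lambda(u)+\int_\Omega\mathcal D\,dx,\qquad\mathcal D=\Psi(\nabla u)-\Psi(\nabla u^*)-\sigma\cdot\nabla(u-u^*)\ge0.$$
In particular, the same $\sigma$ serves for every solution. Put $q=\max\{p,2\}$.

**Lemma 3.1.** *The function $e_*=e(u^*)$ does not depend on $u^*\in S$, and $|\sigma|\ge ce_*^{p-1}$. If $u\in M$, $E(u)\le1$, $u^*\in S$ and $w=u-u^*$, then*
$$\|e(u)-e_*\|_p+\int_\Omega|\sigma||\nabla w|\,dx+\Big|\int_\Omega fw\,dx\Big|\le CE(u)^{1/q},\tag{12}$$
$$\|w\|_V^p\le C\|\nabla w\|_1+CE(u)^{1/q}.\tag{13}$$

*Proof.* Write $\xi=\nabla u^*$, $\eta=\nabla u$, $a=e(u)$, $b=e(u^*)$. Then $|\sigma|\in\partial\phi(|\xi|)$, so $|\sigma|\ge h(|\xi|)\ge cb^{p-1}$. Moreover,
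$$\mathcal D=\big[\phi(|\eta|)-\phi(|\xi|)-|\sigma|(|\eta|-|\xi|)\big]+\big[|\sigma||\eta|-\sigma\cdot\eta\big],$$
and both brackets are nonnegative. By (9), the first is at least $c(a+b)^{p-2}(a-b)^2$. Hence $\|a-b\|_p\le CE(u)^{1/q}$; for $p<2$ we use Hölder's inequality and the boundedness of $\|a+b\|_p$. This also shows that $e_*$ is the same for all solutions.

Where $\sigma\ne0$ we have $|\xi|\ge1$ and $\sigma=|\sigma|\xi/|\xi|$. There the first bracket is at least $|\sigma|(1-|\eta|)^+$, and
$$|\eta-\xi|\le\big|\eta-|\eta|\xi/|\xi|\big|+|a-b|+(1-|\eta|)^+.$$
The square of the first term on the right is at most $2|\eta|\mathcal D/|\sigma|$. Therefore
$$|\sigma||\nabla w|\le(2|\sigma||\eta|\mathcal D)^{1/2}+|\sigma||a-b|+\mathcal D.$$
Integration bounds the second term in (12). The third is bounded because $\int fw=\int\sigma\cdot\nabla w-\Lambda(u)$ and $0\le\Lambda(u)\le E(u)$.

Finally, $|\nabla w|\le2+2b+|a-b|$, so at each point either $|\nabla w|\le2|a-b|$ or $|\nabla w|\le4(1+b)$. Thus $|\nabla w|^p\le C(1+|\sigma|)|\nabla w|+C|a-b|^p$, which gives (13). □

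We shall need continuity of the functions $u\in M$ that satisfy
$$E(u)\le1,\qquad F(u)\le F(v)+\|v-u\|_1\quad\forall v\in M.\tag{14}$$
All solutions belong to this class.

**Lemma 3.2.** *There is $\gamma\in(0,1)$ such that (14) implies $\|u\|_{C^\gamma(\overline\Omega)}\le C$. Moreover, for a cube $Q$ of side $R\le1$ with $3Q\subset\Omega$,*
$$|u(x)-u(y)|\le CR^{1-\gamma}|x-y|^\gamma\big(1+(|\nabla u|^p)_{3Q}\big)^{1/p},\qquad x,y\in Q.\tag{15}$$

*Proof.* Near $\Gamma$ we use bi-Lipschitz coordinates in which $\Gamma$ is flat. Let $v=(u-k)^\pm$, let $l\ge0$, and let $\zeta$ be a cutoff function. We compare $u$ with $u\mp\zeta(v-l)^+$ in (14). Since $c|\eta|^p-C\le\Psi(\eta)\le C|\eta|^p$, the usual hole-filling argument gives, for concentric balls of radii $t<t'\le1$,
$$\int_{\Omega\cap B_t}|\nabla(v-l)^+|^p\le\frac C{(t'-t)^p}\int_{\Omega\cap B_{t'}}((v-l)^+)^p+C|\Omega\cap B_{t'}\cap\{v>l\}|.\tag{16}$$
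The comparison is admissible for all $k$ in interior balls, and for $\pm k\ge0$ in all balls. For the lower sign it is also admissible for all $k$ in balls disjoint from $\Gamma_0$.

We use De Giorgi's estimates [14, Chapter 7]. If $v\ge0$ satisfies (16), with $\Omega$ omitted, on the balls contained in $B_r$, then:

(a) $\sup_{B_{r/2}}v\le C(v^p)_{B_r}^{1/p}+Cr$;

(b) if $v$ vanishes on a fixed fraction of $B_{r/2}$, then $\sup_{B_{r/4}}v\le(1-c)\sup_{B_r}v+Cr$.

In the interior, (a), (b) and the Poincaré inequality give (15). Applying (a) to the even reflections of $u^\pm$ bounds $u$ up to $\Gamma$.

Now let $B_r$ be centered on $\Gamma$, and let $a,b$ be the infimum and supremum of $u$ in $\Omega\cap B_r$. Note that $b\ge0$. There are three cases.

1. If $a+b<0$, apply (b) to $u^-$ extended by zero.
2. If $a+b\ge0$ and $B_r\cap\Gamma_0=\emptyset$, take $k=(a+b)/2$. One of the reflected functions $(u-k)^\pm$ vanishes on half of $B_{r/2}$, and we apply (b) to it.
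3. If $a+b\ge0$ and $B_{r/4}$ meets $\Gamma_0$, then $B_{r/2}$ contains a ball of comparable radius that is centered on $\Gamma_0$ and misses $\Gamma_1$. Apply (b) there to $u^+$ extended by zero. This gives $u\le k:=(1-c)b+Cr$ on a fixed fraction of $B_{r/2}$. Then apply (b) to the reflection of $(u-k)^+$.

If $B_{r/4}$ misses $\Gamma_0$, one of the first two cases applies to $B_{r/4}$. Thus always $\operatorname{osc}_{B_{r/16}}u\le(1-c)\operatorname{osc}_{B_r}u+Cr$. Iterating this inequality and combining it with the interior estimate gives the global bound. □

The next lemma is a Lipschitz truncation in the manner of [1] that keeps the constant 1. It is a quantitative scalar form of a result of Müller [18].

**Lemma 3.3.** *Let $Q$ be a unit cube and $U\in W^1_1(3Q)$. If $\int_{3Q}e(U)\le\delta$ with $\delta$ small, then there is a 1-Lipschitz function $g$ such that $\|U-g\|_{W^1_1(Q)}\le C\delta^{1/(m+2)}$.*

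*Proof.* Put $\epsilon=\delta^{1/(m+2)}$. Let $G$ consist of the Lebesgue points of $U$ in $Q$ at which the maximal function of $e(U)1_{3Q}$ is at most $\epsilon^{m+1}$. Then $|Q\setminus G|\le C\epsilon$.

For $x,y\in G$ put $r=\epsilon|x-y|$ and $U_r(z)=(U)_{B_r(z)}$. The Poincaré inequality on dyadic balls gives $|U-U_r|\le Cr$ at $x$ and at $y$. For $z\in[x,y]$ the ball $B_r(z)$ lies in $B_{2|x-y|}(x)\cap3Q$, so $|\nabla U_r(z)|\le1+C\epsilon$. Hence $U|_G$ is $(1+C\epsilon)$-Lipschitz.

Extend $U|_G$ with the same constant, divide by $1+C\epsilon$, and add a constant so that the resulting function $g$ has the same mean on $Q$ as $U$. We have $|\nabla(U-g)|\le C\epsilon$ almost everywhere on $G$, and $|\nabla(U-g)|\le2+e(U)$ elsewhere. The Poincaré inequality finishes the proof. □

For a unit cube $Q$ and $Y\in C(\partial Q)$ define the envelope of cones
$$\ell_Y(x)=\min_{y\in\partial Q}\big(Y(y)+|x-y|\big).$$
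It is 1-Lipschitz and satisfies $\ell_Y\le Y$ on $\partial Q$. It decreases at unit rate toward a minimizing point $y$, so $|\nabla\ell_Y|=1$ almost everywhere in $Q$.

**Lemma 3.4.** *Let $g$ be 1-Lipschitz and $g\le Y+\epsilon$ on $\partial Q$, where $\epsilon>0$. Then $g\le\ell_Y+\epsilon$ in $Q$, and*
$$\int_{Q\cap\{g>\ell_Y-\epsilon\}}|\nabla g-\nabla\ell_Y|\,dx\le C\epsilon^{1/4}.$$

*Proof.* The first assertion follows from the definition of $\ell=\ell_Y$. Thus $\psi=(g-\ell+\epsilon)^+$ takes values in $[0,2\epsilon]$.

At distance greater than $t$ from $\partial Q$, the function $\ell-|x|^2/(2t)$ is an infimum of concave functions. Hence $\Delta\ell\le m/t$ there. Take a cutoff $\zeta$ supported in this region, equal to 1 at distance greater than $2t$, with $|\nabla\zeta|\le C/t$. Since $|\nabla g-\nabla\ell|^2\le2\nabla\ell\cdot(\nabla\ell-\nabla g)$,
$$\int_{\{\psi>0\}}\zeta|\nabla g-\nabla\ell|^2\le-2\int\nabla\ell\cdot\nabla(\zeta\psi)+2\int\psi\,\nabla\ell\cdot\nabla\zeta\le\frac{C\epsilon}t.$$
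The boundary layer contributes at most $Ct$. Take $t=\sqrt\epsilon$ and apply the Cauchy–Schwarz inequality. □

We shall also use an elementary interpolation inequality. If $v$ has $C^\gamma$ seminorm at most $C$ on a unit cube and $\|v\|_1\le1$, then
$$\|v\|_\infty\le C\|v\|_1^{\gamma/(m+\gamma)}.\tag{17}$$

The following lemma separates the region where (12) controls the gradient from the region where almost minimizers are nearly 1-Lipschitz. Put $L=q(m+2+1/\kappa)$.

**Lemma 3.5.** *For every small $R>0$ there is a family $\mathcal Q_R$ of nonoverlapping cubes $Q$ of side $R$, with $3Q\subset\Omega\setminus\bigcup\partial W_i$, such that for $u^*\in S$ and $u\in M$ with $E(u)\le R^L$*
$$(e(u)^p)_{3Q}\le CR^\alpha\quad\forall Q\in\mathcal Q_R,\tag{18}$$
$$\int_{\Omega\setminus\bigcup\mathcal Q_R}|\nabla(u-u^*)|\,dx\le CR^\alpha.\tag{19}$$

*Proof.* We first estimate translations of $e_*$ by comparing energies, in the spirit of [20]. Put $t=\sqrt R$ and take $\zeta\in C_0^\infty(\Omega)$ with $0\le\zeta\le1$, $\zeta=1$ on $\Omega^t$ and $|\nabla\zeta|\le C/t$. For $|y|\le2\sqrt mR$ the map $x\mapsto x+\zeta(x)y$ is a diffeomorphism of $\Omega$ with derivative $I+O(t)$.

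The function $v(x)=u^*(x+\zeta(x)y)$ belongs to $M$. A change of variables gives $\int\Psi(\nabla v)\le\int\Psi(\nabla u^*)+Ct$, and $\|v-u^*\|_1\le CR$. Thus $E(v)\le Ct$. By (12),
$$\int_{\Omega^t}|e_*^p(x+y)-e_*^p(x)|\,dx\le C\delta^2,\qquad\delta=R^{1/(4q)}.$$

Consider those cubes of a grid of mesh $R$ for which $3Q\subset\Omega^t\setminus\bigcup\partial W_i$. By (T2), they cover $\Omega$ up to a set of measure $CR^\alpha$. Averaging over $y$ gives
$$\sum_Q\int_Q|e_*^p-(e_*^p)_{3Q}|\,dx\le C\delta^2.$$
Let $\mathcal Q_R$ consist of the cubes among them with $(e_*^p)_{3Q}\le2\delta$. Then (12) gives $(e(u)^p)_{3Q}\le C\delta+CR^{Lp/q-m}$, which proves (18).

On the other cubes $e_*^p\ge\delta$, and hence $|\sigma|\ge c\delta$, except on a set of total measure $C\delta$. By (12), the integral of $|\nabla(u-u^*)|$ over $\{|\sigma|\ge c\delta\}$ is at most $C\delta^{-1}R^{L/q}\le C\delta$. On the exceptional sets we use Hölder's inequality. This proves (19). □

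For $Q\in\mathcal Q_R$ with center $x_Q$ we pass to the unit cube by setting
$$U(x)=R^{-1}u(x_Q+Rx),\qquad U^*(x)=R^{-1}u^*(x_Q+Rx).$$
If $E(u)\le R^L$, then (18) and Lemma 3.3 give 1-Lipschitz functions $g,g^*$ with
$$\|U-g\|_{W^1_1}+\|U^*-g^*\|_{W^1_1}\le CR^\alpha.\tag{20}$$
By (15) and (18), the $C^\gamma$ seminorm of $U^*$ is bounded. The same is true of $U$ when $u$ satisfies (14).

**Lemma 3.6.** *Let $u\in M$, $u^*\in S$ and $E(u)+\|u-u^*\|_1\le\omega$, where $\omega>0$ is small. Then $\operatorname{dist}_V(u,S)\le C\omega^\alpha$.*

*Proof.* Put $R=\omega^{1/L}$ and take $Q\in\mathcal Q_R$. The source has one sign on $Q$. Suppose that $f\ge0$ there; otherwise we apply the construction on $Q$ to $-u,-u^*,-f$.

We have $\|U-U^*\|_1\le R^{L-m-1}\le R$. By (20) and (17), the functions $g$, $g^*$, $U^*$ differ uniformly from one another by at most $\epsilon=CR^\alpha$. Put $\ell=\ell_{U^*}$ and
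$$\widehat U=\max\{U^*,\min\{\ell,g+\epsilon\}\}.$$
Then $\widehat U\ge U^*$, with equality on the boundary of the cube, and $|\nabla\widehat U|\le1$ where $\widehat U>U^*$. Replacing $U^*$ by $\widehat U$ therefore does not increase $\int\Psi(\nabla u^*)$ and does not decrease $\int fu^*$. Making this replacement in all cubes of $\mathcal Q_R$ produces a function $\widehat u\in S$.

Outside $A=\{g+\epsilon>\ell\}$ we have $\widehat U=g+\epsilon$. On $A$ the gradient of $\widehat U$ is either $\nabla\ell$ or $\nabla U^*$, and both $g$ and $g^*$ exceed $\ell-2\epsilon$. By Lemma 3.4,
$$\int_A\big(|\nabla g-\nabla\ell|+|\nabla g^*-\nabla\ell|\big)\,dx\le C\epsilon^{1/4}.$$
Together with (20), this gives $\|\nabla(U-\widehat U)\|_1\le CR^\alpha$. Summing over the cubes and using (19), we obtain $\|\nabla(u-\widehat u)\|_1\le CR^\alpha$. It remains to apply (13) to the solution $\widehat u$. □

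**Lemma 3.7.** *Let $u$ satisfy (14) and $E(u)\le\omega$, where $\omega>0$ is small. Then for $u^*\in S$ the function $w=u-u^*$ satisfies $\operatorname{osc}_{W_i}w\le C\omega^\alpha$ for every $i$.*

*Proof.* Put $R=\omega^{1/L}$ and take $Q\in\mathcal Q_R$ inside $W_i$. By symmetry we may suppose that $f>0$ there, so $f\ge R^{1/\kappa}$ on $Q$ by (T1). Put
$$Y=(U+U^*)/2,\qquad\bar g=(g+g^*)/2,\qquad\ell=\ell_Y.$$
By (20) and (17), $\|Y-\bar g\|_\infty\le CR^\alpha$. In particular, $\bar g\le\ell+CR^\alpha$.

Replacing $Y$ by $\max\{Y,\ell\}$ lowers the energy of $(u+u^*)/2$ by at least $R^{m+1+1/\kappa}\|(\ell-Y)^+\|_1$. Since $E((u+u^*)/2)\le R^L$, it follows that $\|(\ell-Y)^+\|_1\le R$. Hence (17) gives $\|\ell-\bar g\|_\infty\le CR^\alpha$, and Lemma 3.4 gives $\|\nabla\ell-\nabla\bar g\|_1\le CR^\alpha$. By the parallelogram identity,
$$|\nabla g-\nabla g^*|^2\le4(1-|\nabla\bar g|^2)\le8|\nabla\ell-\nabla\bar g|.$$
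Using (20), summing over the cubes and adding (19), we obtain $\int_{W_i}|\nabla w|\le C\omega^\alpha$.

Now cover the component of $W_i^t$ named in (T3) by the cubes $P$ of a grid of mesh $t/(3\sqrt m)$ that meet it. Each $3P$ lies in $W_i$. The means of $w$ over two touching cubes $P,P'$ differ by at most $Ct^{1-m}\int_{3P}|\nabla w|$. Any two of the cubes are joined by a chain of distinct touching cubes. By (T3) and Lemma 3.2,
$$\operatorname{osc}_{W_i}w\le Ct^{\kappa\gamma}+Ct^{1-m}\omega^\alpha.$$
We take $t=\omega^{\alpha/m}$. □

**Theorem 3.1.** *Let $\Omega\subset R^m$, $m\ge2$, be a bounded Lipschitz domain with a regular partition of the boundary. Let $1<p<\infty$ and $\vartheta\ge0$, let $h$ satisfy (9), and let $f$ be tame. Then there are $C,\alpha>0$ such that every $u\in M$ with $E(u)\le1$ satisfies*
$$\min_{v\in S}\|\nabla u-\nabla v\|_{L_p(\Omega)}\le C\Big(F(u)-\min_MF\Big)^\alpha.$$

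*Proof.* By coercivity, it suffices to treat small $\omega=E(u)>0$. As in the selection principle of [10], let $\bar u$ minimize $F(v)+\|v-u\|_1$ on $M$. Then $\bar u$ satisfies (14) and $E(\bar u)+\|\bar u-u\|_1\le\omega$. By Lemma 3.6, it is enough to find a solution at uniform distance at most $C\omega^\alpha$ from $\bar u$.

Fix $u^*\in S$ and put $w=\bar u-u^*$. Let $b_i$ be one of the values of $w$ on $W_i$, and define
$$Z=\{0,b_1,\dots,b_N\},\qquad\theta(x)=\min\{1,\operatorname{dist}(w(x),Z)\}.$$

*Step 1: there is little flow where $w$ is far from $Z$.* The functions $u^*\pm\theta u^*$ belong to $M$, so (11) gives $\Lambda(\theta u^*)=0$. That is,
$$\int_\Omega\theta\,\sigma\cdot\nabla u^*=\int_\Omega f\theta u^*-\int_\Omega u^*\sigma\cdot\nabla\theta.$$
Here $u^*$ is bounded and $|\nabla\theta|\le|\nabla w|$. By Lemma 3.7 and (12), the right side is at most $C\omega^\alpha$. Since $\sigma\cdot\nabla u^*\ge ce_*^p$, another use of (12) gives
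$$\int_\Omega\theta\,e(\bar u)^p\,dx\le C\omega^\alpha=:r^{m+p+1}.\tag{21}$$

*Step 2: averaging.* Since $\Omega$ is Lipschitz, there are a finite smooth partition of unity $\{\psi_j\}$ on $\overline\Omega$ and vectors $\xi_j$ such that $B_r(x+r\xi_j)\subset\Omega$ for $x\in\overline\Omega\cap\operatorname{supp}\psi_j$ and all small $r$. Define the Lipschitz function
$$\widetilde u(x)=\sum_j\psi_j(x)\,(\bar u)_{B_r(x+r\xi_j)}.$$
Lemma 3.2 and the identity $\sum\nabla\psi_j=0$ give $\|\widetilde u-\bar u\|_\infty\le Cr^\gamma$ and
$$|\nabla\widetilde u(x)|\le1+Cr^\gamma+C\Big(r^{-m}\int_{\Omega\cap B_{Cr}(x)}e(\bar u)^p\Big)^{1/p}.$$
If $\theta(x)\ge C_1r^\gamma$ with $C_1$ large, then $\theta\ge r$ on $\Omega\cap B_{Cr}(x)$ by Hölder continuity. At such points (21) gives $|\nabla\widetilde u|\le1+C_2r^\gamma$.

Put $y=\widetilde u/(1+C_2r^\gamma)-u^*$. By the above, Lemma 3.7 and (12), there is a number $0<d\le C\omega^\alpha<1$ such that
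$$\|y-w\|_\infty\le d,\qquad\operatorname{osc}_{W_i}w\le d,\qquad\Big|\int_\Omega fw\Big|\le d,\tag{22}$$
$$|\nabla(u^*+y)|\le1\quad\text{almost everywhere on }\{\theta\ge d\}.\tag{23}$$

*Step 3: removing levels.* The set $\{t\in R^1:\operatorname{dist}(t,Z)>2d\}$ has finitely many components $I$. For any union $\mathcal U$ of them put
$$T_{\mathcal U}(t)=\int_0^t1_{\mathcal U}(t')\,dt',\qquad v_{\mathcal U}=u^*+T_{\mathcal U}(y).$$
The function $T_{\mathcal U}$ is nondecreasing, 1-Lipschitz, and zero on $[-2d,2d]$. On $\Gamma_0$ we have $|y|\le d$, so $v_{\mathcal U}=0$. On $\Gamma_1$ we have $u^*\ge0$ and $y\ge-u^*-d$, so $T_{\mathcal U}(y)\ge-u^*$. Hence $v_{\mathcal U}\in M$.

Where $y\notin\mathcal U$, the gradient of $v_{\mathcal U}$ equals $\nabla u^*$ almost everywhere. Where $y\in\mathcal U$, we have $\theta\ge d$, so $|\nabla v_{\mathcal U}|\le1$ by (23). Thus $\Psi(\nabla v_{\mathcal U})\le\Psi(\nabla u^*)$, and
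$$F(v_{\mathcal U})\le F(u^*)-\sum_{I\subset\mathcal U}m_I,\qquad m_I=\int_\Omega fT_I(y)\,dx.\tag{24}$$
Since $u^*$ is a minimizer, every $m_I\le0$. The removed levels have total length at most $4(N+1)d$, so $|\sum_IT_I(y)-w|\le Cd$. By (22), $\sum_Im_I\ge-Cd$.

*Step 4: the balance of the wells.* On $W_i$ we have $|y-b_i|\le2d$, so $T_I(y)=T_I(b_i)$. This number is zero unless $I$ lies between $0$ and $b_i$. In that case it equals $\pm|I|$, with the sign of the points of $I$.

Therefore $m_I=0$ for unbounded $I$. For bounded $I$, the number $m_I$ is $\pm|I|$ times the sum of some of the numbers $\int_{W_i}f$. There are only finitely many such sums, and they depend only on the data. Hence for every $I$ either $m_I=0$ or $m_I\le-c|I|$.

It follows that the intervals with $m_I\ne0$ have total length at most $Cd$. Let $\mathcal U$ be the union of all the other intervals. Then $v_{\mathcal U}\in S$ by (24), and
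$$\|v_{\mathcal U}-\bar u\|_\infty=\|T_{\mathcal U}(y)-w\|_\infty\le Cd\le C\omega^\alpha.\qquad\square$$

**Remark 3.2.** The theorem applies to any approximation with a known energy error. For example, under its hypotheses, let $\widetilde u$ solve the problem with a source $\widetilde f\in V^*$ and a convex functional $\widetilde F_1$, where $\|\widetilde f-f\|_{V^*}+\sup|\widetilde F_1-F_1|\le\delta\le1$. Then $E(\widetilde u)\le C\delta$, so $\operatorname{dist}_V(\widetilde u,S)\le C\delta^\alpha$. The source $\widetilde f$ need not be tame.

## 4. Application to the iterative regularization method

Put $G(\eta)=h(|\eta|)\eta/|\eta|$. By (9), $|G(\xi)-G(\eta)|$ is at most $C|\xi-\eta|^{p-1}$ for $p<2$, and at most $C(|\xi|+|\eta|)^{p-2}|\xi-\eta|$ for $p\ge2$. Thus (1) holds with $s=\min\{p,2\}$, which is the choice made in [5]. We use this $s$ from now on.

**Theorem 4.1.** *Let the hypotheses of Theorem 3.1 hold, and let $u_0\in M$ be arbitrary. Assume (3), (5), and $c_n=O(n^{-\rho})$ with $\rho>\min\{p,2\}$. Then there are a solution $u_\infty$ of the seepage problem and $\alpha_1>0$ such that the sequence (4) satisfies*
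$$\sum_{n\ge0}\|\nabla u_{n+1}-\nabla u_n\|_{L_p(\Omega)}<\infty,\qquad\|u_n-u_\infty\|_{W^1_p(\Omega)}=O(n^{-\alpha_1}).$$
*Moreover, $\nabla u_n\to\nabla u_\infty$ almost everywhere in $\Omega$.*

*Proof.* Theorem 3.1 gives (8), so Theorem 2.1 applies. The series $\sum|\nabla u_{n+1}-\nabla u_n|$ belongs to $L_p$ and is therefore finite almost everywhere. □

The piecewise linear regularization of the law in [5, formula (40)] has $c_n\le\vartheta\varepsilon_n|\Omega|/2$. For it, the choice $\varepsilon_n=(n+2)^{-3}$ is suitable for all $p$. The theorem also covers the method without regularization.

For $p=2$, summability of $c_n$ suffices for weak convergence [5, Theorem 3.1]. We now show that for $p>2$ it does not. The regularizations below are built for this purpose. The mechanism is that orthogonality in a non-Hilbert norm need not be additive (cf. [16]).

**Theorem 4.2.** *Let $p>2$, $\vartheta>0$, $\Omega=B_3(0)\subset R^m$, $m\ge2$, and $\Gamma_1=\emptyset$, and let (9) hold. There are a tame source $f$ and $u_0\in S$ with the following property. For every $\tau>0$ there are convex functionals $F_{\varepsilon_n}$ satisfying (3), with $\gamma^*=\vartheta|\Omega|^{1-1/p}$ and $c_n=(n+1)^{-2}$, for which the sequence (4) does not converge weakly.*

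*Proof.* Put $D=\{1<|x|<2\}$ and $\nu=x/|x|$. Define
$$\sigma=\vartheta\operatorname{dist}(x,R^m\setminus D)\,\nu,\qquad f=-\operatorname{div}\sigma,\qquad u_0=\max\{-1,\min\{|x|-2,0\}\}.$$
The source is bounded and semialgebraic, hence tame. Since $\sigma\in\partial\Psi(\nabla u_0)$, we have $u_0\in S$.

For a smooth odd function $\psi$ on the unit sphere, let $v_\psi\in V$ equal $\psi(\nu)$ on $D$ and be $p$-harmonic in $\Omega\setminus\overline D$. A $p$-harmonic function with smooth data in a smooth domain is $C^1$ up to the boundary [17], so $v_\psi$ is Lipschitz. It is odd by uniqueness.

The functional $Jv_\psi$ annihilates even functions and functions that vanish on $D$. Hence it annihilates all functions that are constant on $D$. Given $w\in V$, extend $w-(w)_D$ from $D$ by reflection and a cutoff. This gives $|\langle Jv_\psi,w\rangle|\le C\|\nabla w\|_{L_1(D)}$. By the Hahn–Banach theorem,
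$$Jv_\psi=-\operatorname{div}H_\psi,\qquad H_\psi\in L_\infty,\quad H_\psi=0\text{ outside }D.\tag{25}$$

The homogeneous map $\psi\mapsto v_\psi$ is not additive. Otherwise $\xi\cdot x+tv_\psi$ would be $p$-harmonic in $B_1$ for all $t$ and all unit vectors $\xi$. Differentiation at $t=0$ would give $\Delta v_\psi+(p-2)\partial_\xi^2v_\psi=0$. Summing over an orthonormal basis gives $\Delta v_\psi=0$, and then $v_\psi$ is affine in $B_1$. This is false for $\psi=x_1^3$. Thus there are three functions $v_1,v_2,v_3$ of this form whose sum $z$ vanishes on $D$ but is not zero.

Let $a>0$ be small and put $\delta_j=a/((j+2)\log(j+2))$. Since $\delta_j\le a$, $\delta_j\to0$ and $\sum\delta_j=\infty$, we can choose signs $\iota_j$ so that the sums $t_j=\sum_{l<j}\iota_l\delta_l$ stay in $[-a,a]$ and do not converge. Define
$$u_{3j+i}=u_{3j+i-1}+\iota_j\delta_jv_i,\qquad i=1,2,3,\quad j\ge0.$$
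Then $u_{3j}=u_0+t_jz$, so this sequence has no weak limit. It remains to realize it by (4).

Let $3j\le n\le3j+2$. Outside $D$ the gradients of $u_n$ and $u_{n+1}$ have modulus at most $Ca\le1$. On $D$ they differ from $\nu$ by vectors of size $O(\delta_j)$ orthogonal to $\nu$, so their moduli are $1+O(\delta_j^2)$. The operator $J$ is odd and homogeneous of degree one. By (25),
$$f-A_0u_n-\tau^{-1}J(u_{n+1}-u_n)=-\operatorname{div}\sigma_n,\qquad|\sigma_n-\sigma|\le C\delta_j1_D,$$
where $C$ may depend on $\tau$ but not on $a$. Since $|\sigma|\le\vartheta/2$, we have $|\sigma_n|\le\vartheta$ for small $a$. Put
$$F_{\varepsilon_n}(v)=\max\Big\{F_1(v),\;F_1(u_{n+1})+\int_\Omega\sigma_n\cdot\nabla(v-u_{n+1})\,dx\Big\}.$$
This functional is convex and $\gamma^*$-Lipschitz. It has $-\operatorname{div}\sigma_n$ as a subgradient at $u_{n+1}$, so (4) holds.

Finally, $\sigma_n\cdot\eta\le|\sigma_n|+\vartheta(|\eta|-1)^+$ for all $\eta$. Therefore
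$$\begin{aligned}0\le F_{\varepsilon_n}-F_1&\le F_1(u_{n+1})+\int_D(|\sigma_n|-\sigma_n\cdot\nabla u_{n+1})\\&\le C\delta_j^2+\int_D(|\sigma_n|-\sigma_n\cdot\nu)\\&\le C\delta_j^2+C\int_D\min\{\delta_j,\delta_j^2/|\sigma|\}\le C\delta_j^2\log(1/\delta_j).\end{aligned}$$
For small $a$ the last quantity is at most $(n+1)^{-2}$ for all $n$. □

Our last result concerns the assumption on the source. By coercivity, all sufficiently small $\tau$ satisfy (5) simultaneously for $u_0=0$ and all $f$ with $\|f\|_{V^*}\le1$.

**Theorem 4.3.** *Let the domain, the boundary conditions and the law be as in Theorem 3.1. Consider (4) with $u_0=0$, $F_{\varepsilon_n}=F_1$, and such a $\tau$. For every positive sequence $\eta_n\to0$ there is $f\in C_0^\infty(\Omega)$, $\|f\|_{V^*}\le1$, such that $\sum\|u_{n+1}-u_n\|_V=\infty$ and $\operatorname{dist}_V(u_n,S)\ge\eta_n$ for infinitely many $n$. For this source (8) fails for every $\alpha>0$.*

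*Proof.* Since $p>1$, a compact subset of $\Omega$ contains disjoint balls $B_{r_k}(x_k)$ with $\sum r_k^{m/p}=\infty$. Put
$$D_k=\{r_k/2<|x-x_k|<r_k\},\qquad\nu_k=\frac{x-x_k}{|x-x_k|},\qquad l_k(v)=(\nabla v\cdot\nu_k)_{D_k}.$$
Then $|l_k(v)|\le|D_k|^{-1/p}\|v\|_V$. Let $\chi_k\ge0$ be a smooth function of $|x-x_k|$ that is positive exactly on $D_k$. We take
$$f=-\operatorname{div}\sigma,\qquad\sigma=\sum_k\iota_kt_k\chi_k\nu_k,\qquad\iota_k=\pm1,$$
where $t_k>0$ decrease so fast that $f\in C_0^\infty(\Omega)$ and $\|\sigma\|_{p/(p-1)}\le1$.

Integration along radii gives a Lipschitz function $u^*$, radial in each ball and zero outside the balls, with $\sigma\in\partial\Psi(\nabla u^*)$. It is a solution. As after (11), every solution $v$ satisfies $\sigma\in\partial\Psi(\nabla v)$, and hence $\iota_kl_k(v)\ge1$. The same holds for a partial sum of the series and the indices $k$ that occur in it.

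We choose the terms by induction. Suppose that the first $k-1$ have been fixed, and run (4) with this partial sum. Its weak limit points are solutions. We can therefore choose $n_k>n_{k-1}$, and then the sign $\iota_k$, so that
$$\eta_{n_k}\le\tfrac12|D_k|^{1/p},\qquad\iota_{k-1}l_{k-1}(u_{n_k})>\tfrac34,\qquad\iota_kl_k(u_{n_k})<\tfrac14.$$
The middle condition is omitted for $k=1$.

Each iterate depends continuously on $f\in V^*$, because $\|\cdot\|_V^s$ is uniformly convex on bounded sets. We may thus require $t_k,t_{k+1},\dots$ to be so small that these inequalities remain true for the full source. For that source,
$$\|u_{n_{k+1}}-u_{n_k}\|_V\ge\tfrac12|D_k|^{1/p},\qquad\operatorname{dist}_V(u_{n_k},S)\ge\tfrac34|D_k|^{1/p}\ge\eta_{n_k}.$$
The first bound shows that the length is infinite. By Theorem 2.1, (8) cannot hold. □

## References

[1] E. Acerbi and N. Fusco, *Semicontinuity problems in the calculus of variations*, Arch. Rational Mech. Anal., **86** (1984), pp. 125–145.

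[2] H. Attouch, J. Bolte, and B. F. Svaiter, *Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss–Seidel methods*, Math. Program., **137** (2013), pp. 91–129.

[3] I. B. Badriev and O. A. Zadvornov, *Investigation of the convergence of an iterative process for equations with degenerate operators*, Differ. Uravn., **32** (1996), No. 7, pp. 898–901, in Russian.

[4] I. B. Badriev and O. A. Zadvornov, *The strong convergence of the iteration method for operators with degeneracy*, Zh. Vychisl. Mat. Mat. Fiz., **37** (1997), No. 12, pp. 1424–1426, in Russian.

[5] I. B. Badriev, O. A. Zadvornov, and L. N. Ismagilov, *On iterative regularization methods for variational inequalities of the second kind with pseudomonotone operators*, Comput. Methods Appl. Math., **3** (2003), No. 2, pp. 223–234.

[6] S. Bartels, C. Carstensen, P. Plecháč, and A. Prohl, *Convergence for stabilisation of degenerately convex minimisation problems*, Interfaces Free Bound., **6** (2004), pp. 253–269.

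[7] J. Bolte, T. P. Nguyen, J. Peypouquet, and B. W. Suter, *From error bounds to the complexity of first-order descent methods for convex functions*, Math. Program., **165** (2017), pp. 471–507.

[8] K. Bredies, *A forward-backward splitting algorithm for the minimization of non-smooth convex functionals in Banach space*, Inverse Problems, **25** (2009), 015005.

[9] C. Carstensen and N. T. Tran, *Unstabilized hybrid high-order method for a class of degenerate convex minimization problems*, SIAM J. Numer. Anal., **59** (2021), pp. 1348–1373.

[10] M. Cicalese and G. P. Leonardi, *A selection principle for the sharp quantitative isoperimetric inequality*, Arch. Ration. Mech. Anal., **206** (2012), pp. 617–643.

[11] M. Colombo and A. Figalli, *Regularity results for very degenerate elliptic equations*, J. Math. Pures Appl., **101** (2014), pp. 94–117.

[12] L. van den Dries and C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J., **84** (1996), pp. 497–540.

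[13] I. Ekeland and R. Temam, *Convex Analysis and Variational Problems*, North-Holland, Amsterdam, 1976.

[14] E. Giusti, *Direct Methods in the Calculus of Variations*, World Scientific, Singapore, 2003.

[15] O. Güler, *On the convergence of the proximal point algorithm for convex minimization*, SIAM J. Control Optim., **29** (1991), pp. 403–419.

[16] R. C. James, *Inner products in normed linear spaces*, Bull. Amer. Math. Soc., **53** (1947), pp. 559–564.

[17] G. M. Lieberman, *Boundary regularity for solutions of degenerate elliptic equations*, Nonlinear Anal., **12** (1988), pp. 1203–1219.

[18] S. Müller, *A sharp version of Zhang's theorem on truncating sequences of gradients*, Trans. Amer. Math. Soc., **351** (1999), pp. 4585–4597.

[19] F. Santambrogio and V. Vespri, *Continuity in two dimensions for a very degenerate elliptic equation*, Nonlinear Anal., **73** (2010), pp. 3832–3841.

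[20] G. Savaré, *Regularity results for elliptic equations in Lipschitz domains*, J. Funct. Anal., **152** (1998), pp. 176–201.

[21] L. Simon, *Asymptotics for a class of non-linear evolution equations, with applications to geometric problems*, Ann. of Math., **118** (1983), pp. 525–571.
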